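# How Much Class Imbalance Can Orthogonal Target-Aware SAM Correct? A Tight Exponent for Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

`FalOTS` adapts sharpness-aware minimization (SAM) to class imbalance by adding the normalized orthogonal part of a class-reweighted gradient to the SAM perturbation. We determine how much imbalance such corrections can remove. Our setting is a linear softmax classifier without intercept, trained for polynomially many steps on a high-dimensional Gaussian mixture shared evenly among clients. With full local batches, any rule that builds its perturbations from $k$ gradients with fixed, polynomial-precision class weights produces at most $k$ levels of class margins. If it fits the data, then on the worst histograms with imbalance ratio $\gamma$ it needs $\gamma^{1/(2^k-1)}$ times as many rare-class labels as a balanced problem, up to a squared logarithm. An iterated orthogonal correction with $0/1$ weights attains this exponent. At the cost of `FalOTS` ($k=2$), the optimal exponent is therefore $1/3$.

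The weights of `FalOTS` do not attain it. With two distinct class sizes, full batches and a suitable radius, they remove the penalty altogether. If the two largest classes differ by one label per client, sufficiently long runs have exponent at least $1$ at every batch size. Recomputing the perturbation weights at every full-batch step removes the penalty on all histograms.

## 1 Introduction

In federated active learning, labels are expensive and the labeled classes are often far from balanced. `FalOTS` (Anonymous, 2026) treats this imbalance inside the local optimizer. The server broadcasts class weights once per training phase. Each client computes a reweighted gradient, removes its component along the ordinary gradient, and adds the normalized remainder to the SAM perturbation (Foret et al., 2021). Descent uses the unweighted loss.

The theory of `FalOTS` compares one update with a SAM update and bounds the training gradient. It does not describe the test error of the trained classifier. There is reason to ask, because reweighting the cross-entropy loss has little effect on a model that interpolates its data (Byrd & Lipton, 2019; Wang et al., 2022). Does the orthogonal correction escape this obstruction, and how far could better weights or more corrections take it?

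We answer both questions in the Gaussian model of Mor & Carmon (2025), under Assumptions 1 and 2 below. Orthogonalization does escape the obstruction, because it can cancel the gradient of a frequent class. However, $k$ fixed weight vectors allow only $k-1$ independent cancellations. This count determines how many labels are needed.

We make three contributions:

1. **A lower bound for all fixed-weight corrections.** With full local batches, $k$ weighted gradients produce at most $k$ margin levels, however adaptively they are combined. With more than $k$ classes, every such rule that fits the data pays a worst-case factor $\gamma^{1/(2^k-1)}$ in rare-class labels, up to a squared logarithm (Sec. 4).
2. **Matching constructions.** With full batches and a suitable radius, an iterated orthogonal correction attains this exponent. Weights recomputed at every step remove the factor (Sec. 3).
3. **The position of `FalOTS`.** With full batches and a suitable radius, it pays no penalty when there are two class sizes. One additional label can raise its worst-class error from $o(1)$ to at least $1/2-o(1)$. This lower bound holds for sufficiently long runs at every batch size (Secs. 4 and 5).

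## 2 Revisiting Target-Aware SAM

This section defines the model and the family of algorithms, then explains the obstruction informally.

### 2.1 Preliminaries

**Data.** Each of $K$ clients holds $n_y$ labeled examples of class $y$, where $n_1\ge\dots\ge n_C\ge1$ and $C\ge2$. Identical histograms separate global imbalance from client heterogeneity. Put $n=\sum_y n_y$, $N=Kn$ and $\gamma=n_1/n_C$.

**Assumption 1** (Gaussian mixture)**.** Inputs of class $y$ are independent copies of $\mu_y+\xi$ with $\xi\sim\mathcal N(0,I_d/d)$. The means are orthogonal, $\|\mu_y\|^2=\lambda/\sqrt d$ with $0<\lambda\le1$, and $d\ge N^5$.

We measure the supply of rare-class labels by
$$S=\lambda^2n_C .$$
For balanced classes, $S\to\infty$ suffices for vanishing error (Proposition 1 with one group). The *penalty* of a method is the further factor by which $S$ must grow with $\gamma$.

**Classifier.** The model $\theta\in\mathbb R^{C\times d}$ has logits $\theta x$, and $\ell_i$ is its cross-entropy loss on example $(x_i,y_i)$. For $c\ne y_i$, let $m_{ic}=(e_{y_i}-e_c)^\top\theta x_i$. The *margin* of example $i$ is $m_i=\min_{c\ne y_i}m_{ic}$. We write $\mathrm{Err}_y$ for the test error of the final server model on class $y$, and $\mathrm{Err}=\max_y\mathrm{Err}_y$. Matrices carry the Frobenius norm.

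**Federated training.** Training starts at $\theta=0$ and lasts $R$ rounds. In each round, every client takes $J$ local steps and the server averages the results. A step draws a fresh, uniformly random set $\mathcal B$ of $b$ local examples and sets
$$\theta\leftarrow\theta-\frac\eta b\sum_{i\in\mathcal B}\nabla\ell_i(\theta+\epsilon).\tag{1}$$
Full local batches correspond to $b=n$.

**Assumption 2** (Training budget)**.** The round budget $\tau=\eta J$ is at most $b$, and $RJ\le N^{O(1)}$.

The batch loss has smoothness constant $\Lambda\ge(1-o(1))/(2b)$. Hence $\tau\le b$ includes the range $\tau\le1/(8\Lambda)$ analyzed for `FalOTS`.

Both assumptions are in force throughout. Limits are taken as $N\to\infty$ with $K$, $C$ and $k$ fixed. Implicit constants depend only on these and on the exponents in the bounds $N^{O(1)}$. "With high probability" means with probability $1-o(1)$.

**FalOTS.** Let $\widehat g$ be the normalized batch gradient. For a uniform target prior, the class weights are $w(y)=n/(Cn_y)$. Let $u$ be the normalized component of $\sum_{i\in\mathcal B}w(y_i)\nabla\ell_i(\theta)$ orthogonal to $\widehat g$, or zero if that component vanishes. Then
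$$\epsilon_{\rm SAM}=\rho\widehat g,\qquad \epsilon_{\texttt{FalOTS}}=\rho\widehat g+\rho u.\tag{2}$$

**Rank-$k$ rules.** Fix class weights $\phi(y)\in\mathbb Q^k$ for the whole phase, with $\phi_1\equiv1$ and with numerators and denominators of size at most $N^{O(1)}$. At each step, a *rank-$k$ rule* computes
$$g^{(j)}=\sum_{i\in\mathcal B}\phi_j(y_i)\nabla\ell_i(\theta)\quad(1\le j\le k),\qquad \theta\leftarrow\theta-\frac\eta b\sum_{i\in\mathcal B}\omega_i\nabla\ell_i(\theta+\epsilon_i).\tag{3}$$
Here $\omega_i\in[0,1]$, $\epsilon_i\in\operatorname{span}\{g^{(1)},\dots,g^{(k)}\}$ and $\|\epsilon_i\|\le\sqrt k\rho$. The choices of $\omega_i$ and $\epsilon_i$ may depend arbitrarily on all data and on the history.

Reweighted gradient descent and `FedSAM` (Qu et al., 2022) have rank one. `FalOTS` and `ImbSAM` (Y. Zhou et al., 2023) have rank two. A run *fits* the data if its final model satisfies
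$$m_i\ge1+\rho/N\qquad\text{for all }i.\tag{4}$$
Proposition 3 shows that long runs of SAM and `FalOTS` fit automatically.

**Table 1:** Penalty on the worst histogram, up to a factor $\log^2N$, for full-batch runs that fit the data. The lower bound for rank $k$ uses $C\ge k+1$.

| Method | Rank | Backward passes | Penalty |
|---|---|---|---|
| SAM | 1 | 2 | $\gamma$ |
| `FalOTS` | 2 | 3 | at least $\gamma$ |
| Best rank-two rule | 2 | 3 | $\gamma^{1/3}$ |
| Best rank-$k$ rule | $k$ | $k+1$ | $\gamma^{1/(2^k-1)}$ |
| Per-step weights (Eq. 6) | not fixed | 2 | $1$ |

### 2.2 Limitations of Fixed Class Weights

The following intuition guides the proofs. Every perturbation in Eq. 3 has the form $\sum_iP(y_i)\nabla\ell_i$, where $P$ is a linear function of $\phi$. On nearly orthogonal inputs, it lowers a positive margin $m_i$ by an amount of order $P(y_i)e^{-m_i}$. The norm budget bounds each of these amounts.

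A large margin grows appreciably only while the perturbation nearly cancels it. To raise one class far above others, $P$ must therefore be exponentially larger on that class. With weights of polynomial precision, this requires $P$ essentially to vanish on the lower classes.

**Motivation.** `FalOTS` achieves one such cancellation. When class 1 dominates the gradient, the orthogonal residual has $P(y)$ approximately proportional to $w(y)-w(1)$. But a nonzero affine function of $w$ has at most one root. A second frequent class with a different weight stays at the margin of the rare classes, and its noise overwhelms them at test time. This suggests giving *exactly equal* weights to classes of similar size.

## 3 Methodology

We first group the classes (Sec. 3.1), then use one orthogonal direction per group (Sec. 3.2). Sec. 3.3 gives an alternative that drops the restriction to fixed weights.

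### 3.1 Grouping Classes from the Labeled Histogram

Put $\Gamma=\gamma^{1/(2^k-1)}$ and $t_y=\Gamma n_y/n_C$, so that $t_y\in[\Gamma,\Gamma^{2^k}]$. While ungrouped classes remain, let $t$ be their largest value of $t_y$, and form a new group from those with $t_y\ge\sqrt t$. After $j$ groups, all remaining values are below $\Gamma^{2^{k-j}}$. The procedure therefore ends with groups $\mathcal G_1,\dots,\mathcal G_q$ for some $q\le k$.

### 3.2 Iterated Orthogonal Correction

For any ordered partition $\mathcal G_1,\dots,\mathcal G_q$ of the classes, let $N_j=\sum_{y\in\mathcal G_j}n_y$. Let $\phi_j$ be the indicator of $\mathcal G_j\cup\dots\cup\mathcal G_q$. Apply Gram–Schmidt to $g^{(1)},\dots,g^{(q)}$ to obtain $u_1,\dots,u_q$, and use Eq. 1 with
$$\epsilon=\rho(u_1+\dots+u_q).\tag{5}$$
Since $u_1=\widehat g$, this rule has the same first-order loss increase as SAM. For $q=2$, it is `FalOTS` with different class weights.

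### 3.3 Recomputing the Weights at Every Step

Let $a_i$ be the total softmax probability of the wrong classes on example $i$. The forward pass provides these numbers. The *per-step rule* uses Eq. 1 with
$$w_\theta(y)=\Big(\sum_{i\in\mathcal B:\,y_i=y}a_i^2\Big)^{-1/2},\qquad g_w=\sum_{i\in\mathcal B}w_\theta(y_i)\nabla\ell_i(\theta),\qquad\epsilon=\rho\frac{g_w}{\|g_w\|}.\tag{6}$$
For this rule, we regard each class as its own group. We analyze both constructions under the schedule
$$b=n,\qquad\sqrt n\log N\le\rho\le N,\qquad\tau R\ge n\rho.\tag{7}$$

**Proposition 1** (Margin profile)**.** *Under Eq. 7, run either Eq. 5 with $N_{j+1}/N_j\to0$ for all $j<q$, or Eq. 6. With high probability, every example in group $j$ ends with margin $\Theta(\rho/\sqrt{N_j})$, and the run fits the data. Moreover, $\mathrm{Err}=o(1)$ if*
$$\min_j\min_{y\in\mathcal G_j}\lambda^2n_y^2/N_j\to\infty .$$
*For the per-step rule, this condition is $S\to\infty$.*

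## 4 Margin and Test-Error Analysis

We begin with the structural restriction behind the lower bounds. All proofs are in the appendix.

**Theorem 2** (At most $k$ margin levels)**.** *Let $b=n$, and let $M_y$ be the largest final margin in class $y$. There is $D=O(\log N+\rho/N)$ such that, with high probability, every rank-$k$ rule satisfies*
$$\phi(y)\in\operatorname{span}\{\phi(c):c\in\mathcal Y\}\quad\Longrightarrow\quad M_y\le\max_{c\in\mathcal Y}M_c+D\tag{8}$$
*for all classes $y$ and sets of classes $\mathcal Y$. In particular, $M_1,\dots,M_C$ lie in a union of $k$ intervals of length $D$.*

For comparison, the margins in Proposition 1 can be polynomially large while $D=O(\log N)$. With $D=0$, Eq. 8 is the condition defining the Bergman fan of the matroid of the vectors $\phi(y)$, up to sign convention (Ardila & Klivans, 2006).

The next proposition verifies Eq. 4 for rules that retain the SAM component.

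**Proposition 3** (Long runs fit)**.** *Suppose a rank-$k$ rule has the form of Eq. 1 with $\langle g^{(1)},\epsilon\rangle=\rho\|g^{(1)}\|$. Let $1\le b\le n$, $\rho\ge0$ and*
$$\frac{\tau R}{n^2(\rho+\log N)}\to\infty.\tag{9}$$
*With high probability, every final margin is at least $1+\rho/(3\sqrt b)$, so the run fits the data.*

Our main result identifies the best possible penalty at each rank.

**Theorem 4** (Tight imbalance exponent)**.** *Let $b=n$. Each statement holds with high probability.*

1. *Fix any $k+1$ classes and any $\rho\ge0$. For every run of a rank-$k$ rule that fits the data, two of these classes, with $n_y\le n_c$, satisfy*
$$\mathrm{Err}_y\ge\frac12-O\Big(\frac{\lambda n_y\log N}{\sqrt{n_c}}\Big)-o(1).\tag{10}$$
*In particular, let $\gamma=z^{2^k-1}$ for an integer $z\ge2$, and suppose the histogram contains the sizes $n_Cz^{2^j-1}$ for $0\le j\le k$. Then*
$$S=o\big(\gamma^{1/(2^k-1)}/\log^2N\big)\quad\Longrightarrow\quad\mathrm{Err}\ge\tfrac12-o(1).$$
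2. *For any histograms with $\gamma\to\infty$, run Eq. 5 with the groups of Sec. 3.1 under Eq. 7. This rank-$k$ rule fits the data, and*
$$S/\gamma^{1/(2^k-1)}\to\infty\quad\Longrightarrow\quad\mathrm{Err}=o(1).$$

The lower bound permits adaptive radii, reweighted descent and a separate perturbation for each example. The upper bound uses none of these freedoms. Thus the orthogonal, equal-budget design of `FalOTS` reaches the optimal exponent once its weights are replaced. Its original weights behave as follows.

**Theorem 5** (`FalOTS` with a uniform target)**.** *Each statement holds with high probability.*

1. *If there are exactly two distinct class sizes, $\gamma\to\infty$, $S\to\infty$ and Eq. 7 holds, then $\mathrm{Err}=o(1)$.*
2. *Suppose $C\ge3$ and $n_1\ne n_2$. For every batch size $1\le b\le n$ and every radius $\rho\ge0$ satisfying Eq. 9,*
$$\mathrm{Err}_y\ge\frac12-O\Big(\frac{\lambda n_y\log N}{\sqrt{n_2}}\Big)-o(1)\qquad\text{for all }y\ge3.\tag{11}$$

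By Eq. 11, the penalty of `FalOTS` is at least $n_2/n_C$, up to $\log^2N$. It can compensate for the largest class, but it pays for the second largest.

## 5 Performance Comparison

We compare the methods on explicit instances. The entries below follow from the theorems and involve no simulation.

**Setup.** Take $K=1$, $C=3$, $\lambda=1$, $b=n$, $J=\eta=1$, $\rho=n^{2/3}$ and $R=n^3$. These choices satisfy Eqs. 7 and 9. Let $m\to\infty$.

**Table 2:** Limiting worst-class error. Here "$\ge1/2$" means at least $1/2-o(1)$.

| Class sizes | SAM | `FalOTS` | Eq. 5, $k=2$ | Eq. 5, $k=3$ | Eq. 6 |
|---|---|---|---|---|---|
| $(m^3,\ m^3,\ m)$ | $\ge1/2$ | $0$ | $0$ | $0$ | $0$ |
| $(m^3+1,\ m^3,\ m)$ | $\ge1/2$ | $\ge1/2$ | $0$ | $0$ | $0$ |
| $(m^7,\ m^3,\ m)$ | $\ge1/2$ | $\ge1/2$ | $\ge1/2$ | $0$ | $0$ |

**Impact of orthogonalization.** In the first row, `FalOTS` succeeds, while every rank-one rule that fits the data fails. Changing the SAM radius or reweighting the descent step cannot close this gap.

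**Impact of one label.** The second row adds one labeled example. The weights of the two frequent classes now differ, and `FalOTS` loses its advantage. Grouped weights restore it at the same cost.

**Impact of the tail shape.** In the third row, every rank-two rule that fits the data fails. For the commonly used exponential profile with ten classes, $n_2/n_C$ is about $\gamma^{8/9}$. The exponent of `FalOTS` is then at least $8/9$, while that of grouped weights is at most $1/3$.

## 6 Related Work

**Class-aware SAM.** The normalized orthogonal residual and the use of weights fixed within a phase come from `FalOTS` (Anonymous, 2026). `ImbSAM` (Y. Zhou et al., 2023) perturbs only the tail loss. `CC-SAM` (Z. Zhou et al., 2023) perturbs each class separately, and `Focal-SAM` (Li et al., 2025) seeks similar control at lower cost. Chen et al. (2026) use group-wise perturbations, so grouping classes is itself an existing idea. Our contribution is the tight relation between the number of weighted gradients and the number of labels. Baek et al. (2024) earlier used the view that SAM shifts the margins of a linear model. Eq. 6 applies to the perturbation an idea that Francazi et al. (2023) used for descent, namely normalizing the gradient of each class.

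**Imbalance in interpolating models.** Byrd & Lipton (2019) and Zhai et al. (2023) describe limits of loss reweighting. The closest test-error results are those of Wang et al. (2022), Lai & Muthukumar (2024) and Mor & Carmon (2025). They exhibit the penalty $\gamma$ for equal margins and remove it by changing the loss or the required margins; see also Kini et al. (2021) and Lu et al. (2022). We take the data scaling, and the explanation of failure through majority-class noise, from Mor & Carmon. These works analyze limiting solutions of specified objectives. We determine which margins a family of adaptive SAM rules can reach in polynomial time, which yields the intermediate exponents $1/3,1/7,1/15,\dots$ Our upper-bound proof adapts the loss-ratio induction of Chatterji & Long (2021).

## 7 Conclusion

In the Gaussian model with full local batches, each fixed class-weight vector supplies at most one margin level. For rules that fit the data, this gives the optimal worst-case imbalance exponent $1/(2^k-1)$. Changing only the broadcast weights improves `FalOTS` from an exponent of at least $1$ to $1/3$, and no rank-two rule does better. Weights recomputed at every step reach exponent $0$. Matching upper bounds for mini-batches and heterogeneous clients remain open.

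# Appendix

**Appendix Overview.**

- **Common Estimates** (Appendix A): margins and test error in terms of nonnegative coefficients.
- **Proofs of the Lower Bounds** (Appendix B): Theorem 2, Proposition 3, and Theorems 4(1) and 5(2).
- **Proofs of the Upper Bounds** (Appendix C): Proposition 1 and Theorems 4(2) and 5(1).
- **Limitations and Discussion** (Appendix D).

Throughout, $N$ is sufficiently large. A class index $c$ attached to example $i$ ranges over $c\ne y_i$. A tilde denotes evaluation at $\theta+\epsilon_i$. We write $f\asymp g$ for $f=\Theta(g)$.

## A Common Estimates

### A.1 Near-orthogonality

Put $\delta=d^{-1/2}\log d$. Since $d\ge N^5$, we have $N^2\delta\to0$. With high probability, for all $i,j,y$,
$$\sqrt d\,|\langle\xi_i,\mu_y\rangle|\le\sqrt\delta,\qquad|\langle x_i,x_j\rangle-\mathbf 1\{i=j\}|\le\delta.\tag{12}$$
Indeed, $\sqrt d\langle\xi_i,\mu_y\rangle$ is centered Gaussian with variance at most $d^{-1/2}$, so each instance of the first bound fails with probability at most $2d^{-1/2}$. By Bernstein's inequality, $|\langle\xi_i,\xi_j\rangle-\mathbf 1\{i=j\}|\le\delta/2$ except with probability $e^{-\Omega(\log^2d)}$. The terms involving the means total at most $d^{-1/2}+2\sqrt{\delta/d}\le\delta/2$. A union bound gives Eq. 12, and we work on this event from now on.

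The Gram matrix of the inputs has eigenvalues within $N\delta$ of one. Hence, for any vectors $v_i$,
$$(1-N\delta)\sum_i\|v_i\|^2\le\Big\|\sum_iv_ix_i^\top\Big\|^2\le(1+N\delta)\sum_i\|v_i\|^2.\tag{13}$$

Let $V_{ic}=(e_{y_i}-e_c)x_i^\top$, so that $m_{ic}=\langle V_{ic},\theta\rangle$. With $E_i=\sum_ce^{-m_{ic}}$, the softmax probabilities and gradients are
$$p_{ic}=\frac{e^{-m_{ic}}}{1+E_i},\qquad a_i=\sum_cp_{ic}=\frac{E_i}{1+E_i},\qquad\nabla\ell_i=-\sum_cp_{ic}V_{ic}.$$
The vector $\sum_cp_{ic}(e_{y_i}-e_c)$ has norm between $a_i$ and $\sqrt2a_i$. For real $P_i$, Eq. 13 therefore gives
$$\tfrac12\sum_iP_i^2a_i^2\le\Big\|\sum_iP_i\nabla\ell_i\Big\|^2\le3\sum_iP_i^2a_i^2.\tag{14}$$
Expanding inner products and using Eq. 12 also gives, for real $\beta_{jc'}$,
$$\Big|\Big\langle V_{ic},\sum_{j,c'}\beta_{jc'}V_{jc'}\Big\rangle-\beta_{ic}-\sum_{c'}\beta_{ic'}\Big|\le2N\delta\max_j\sum_{c'}|\beta_{jc'}|.\tag{15}$$

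### A.2 Coefficients and levels

Every server model has the form $\sum_{i,c}\alpha_{ic}V_{ic}$ with $\alpha_{ic}\ge0$. Define
$$A_i=\sum_c\alpha_{ic},\qquad s_i=A_i+\min_c\alpha_{ic}\in[A_i,2A_i].$$
We call $s_i$ the *level* of example $i$. During a round, $\alpha_{ic}$, $A_i$ and $s_i$ refer to the server model at its start. The quantities $m_{ic}$, $p_{ic}$ and $a_i$ refer to the current local model.

A local step using $i$ adds $(\eta/b)\omega_i\widetilde p_{ic}$ to the local coefficient of $V_{ic}$. The server retains $1/K$ of this increment. Thus all server coefficients and levels are nondecreasing. Since $\tau\le b$, the local increments of one example sum to at most $1$ in a round.

**Lemma 6** (Barrier)**.** *Let $U\ge0$. Suppose that, in every round starting with $s_i\ge U$, each step using $i$ has $\widetilde a_i\le1/R$. Then $s_i\le U+4$ throughout. The same holds for any initial segment of the rounds.*

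*Proof.* The first level that reaches $U$ is at most $U+2$. Each later round adds at most $2/R$. □

Put
$$\bar s=3\sqrt k\rho+\log(CR)+5,\qquad\chi=2N\delta(\bar s+1)=o(1+\rho/N).$$
The next lemma uses only the norm bound on the perturbations. It therefore also applies to Eq. 6, with $k=1$.

**Lemma 7** (Levels control margins)**.** *All levels remain at most $\bar s$. Every server model satisfies $|m_i-s_i|\le\chi$, and every local model satisfies*
$$-\chi\le m_{ic}-A_i-\alpha_{ic}\le2+\chi,\qquad e^{-s_i-\chi-3}\le a_i\le Ce^{\chi-s_i}.\tag{16}$$
*If $\epsilon=\sum_{j\in\mathcal B}P_j\nabla\ell_j(\theta)$ has norm at most $\sqrt k\rho$, then for all $i\in\mathcal B$,*
$$|P_i|a_i\le\bar s,\qquad\big|m_{ic}(\theta+\epsilon)-m_{ic}+P_i(a_i+p_{ic})\big|\le\chi.\tag{17}$$

*Proof.* Suppose all levels have been at most $\bar s$ up to the start of the current round. The local coefficients of each example then sum to at most $\bar s+1$, so Eq. 15 gives the stated margin bounds. The bounds on $a_i$ follow from $(1+e^{m_i})^{-1}\le a_i\le Ce^{-m_i}$.

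Since $\|V_{ic}\|\le2$, a perturbation changes $m_{ic}$ by at most $2\sqrt k\rho$. Lemma 6 therefore applies through the current round with $U=2\sqrt k\rho+\chi+\log(CR)$. As $\chi\le1+\rho$, we have $U+4\le\bar s$, which closes the induction.

Finally, Eq. 14 gives $|P_i|a_i\le\sqrt{2k}\rho\le\bar s$. Eq. 15 with $\beta_{jc}=-P_jp_{jc}$ gives the rest of Eq. 17. □

### A.3 Test error

**Lemma 8.** *Suppose all final $A_i$ are positive. On a test input of class $y$, class $c\ne y$ outscores $y$ with probability $\Phi(-Z_{yc})$, where $\Phi$ is the standard normal distribution function and*
$$\frac{\lambda\sum_{i:y_i=y}A_i}{3\big(\sum_iA_i^2\big)^{1/2}}-o(1)\le Z_{yc}\le\frac{3\lambda\sum_{i:y_i=y}A_i}{\big(\sum_{i:y_i=c}A_i^2\big)^{1/2}}+o(1).\tag{18}$$

*Proof.* The difference between rows $y$ and $c$ of $\theta$ is $v=\sum_i\beta_ix_i$, where
$$\beta_i=\begin{cases}A_i+\alpha_{ic},&y_i=y,\\-A_i-\alpha_{iy},&y_i=c,\\\alpha_{ic}-\alpha_{iy},&\text{otherwise.}\end{cases}$$
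The score difference is Gaussian, so $Z_{yc}=\sqrt d\langle v,\mu_y\rangle/\|v\|$. By Eq. 12, the numerator is within $\sqrt{N\delta}\|\beta\|$ of $\lambda\sum_{i:y_i=y}\beta_i$. By Eq. 13, the denominator is $(1+o(1))\|\beta\|$. Now use $|\beta_i|\le2A_i$ for all $i$, and $|\beta_i|\ge A_i$ when $y_i\in\{y,c\}$. □

In particular, for every $c\ne y$,
$$\tfrac12-\max\{Z_{yc},0\}\le\mathrm{Err}_y\le\sum_{c'\ne y}\Phi(-Z_{yc'}).$$

## B Proofs of the Lower Bounds

### B.1 Linear dependence limits the levels

**Lemma 9.** *There is $D_0=O(\log N+\rho/N)$ such that the following holds for every run of a rank-$k$ rule. Let $M\ge0$ and $\phi(y_i)\in\operatorname{span}\{\phi(y):y\in\mathcal Y\}$. Suppose every batch containing $i$ also contains, for each $y\in\mathcal Y$, an example of class $y$ with current level at most $M$. Then $s_i\le M+D_0$ throughout.*

*Proof.* Choose a basis of the span among the vectors $\phi(y)$, $y\in\mathcal Y$. A nonzero minor of the weight matrix has absolute value between $N^{-O(1)}$ and $N^{O(1)}$, because its order is at most $k$ and its entries have polynomially bounded numerators and denominators. Cramer's rule gives
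$$\phi(y_i)=\sum_{y\in\mathcal Y}r_y\phi(y),\qquad\sum_y|r_y|\le H,$$
for a uniform bound $1\le H\le N^{O(1)}$.

At a step using $i$, write $\epsilon_i=\sum_{j\in\mathcal B}P(y_j)\nabla\ell_j$, where $P$ is a linear function of $\phi$. Applying Eqs. 16 and 17 to the examples in the hypothesis gives $|P(y)|\le\bar se^{M+\chi+3}$ for $y\in\mathcal Y$. By linearity,
$$|P(y_i)|a_i\le CH\bar s\,e^{M+2\chi+3-s_i}.$$
Set $U=M+2\chi+3+\log(CHR\bar s)$. If $s_i\ge U$, then $|P(y_i)|a_i\le1$. Eqs. 16 and 17 then give $\widetilde m_{ic}\ge s_i-2\chi-2$ for every $c$, so $\widetilde a_i\le1/R$.

Lemma 6 proves the claim with $D_0=2\chi+7+\log(CHR\bar s)$. This has the stated order, since $\log(1+\rho)\le\log N+\rho/N$. □

The lemma holds along each trajectory, so $M$ may depend on the final model.

### B.2 Proof of Theorem 2

Levels never decrease. Thus every example of class $c$ has level at most $M_c+\chi$ at all times. Every full batch contains every class, so Lemmas 9 and 7 give Eq. 8 with $D=D_0+2\chi$.

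Order the classes by increasing $M_y$. Call a class *new* if its weight vector is outside the span of the preceding ones. The first class is new because $\phi_1\equiv1$, and at most $k$ classes are new. The vector of any other class $y$ lies in the span of the preceding new classes. If $c$ is the last of those, Eq. 8 gives $M_y\in[M_c,M_c+D]$. □

### B.3 Proof of Proposition 3

We first bound the progress made in one step. Put $Q=\sum_{i\in\mathcal B}a_i$ and $\Delta_{ic}=m_{ic}-\widetilde m_{ic}$. By the hypothesis, Eq. 14 and Cauchy–Schwarz,
$$\sum_{i\in\mathcal B}\sum_cp_{ic}\Delta_{ic}=\langle g^{(1)},\epsilon\rangle=\rho\|g^{(1)}\|\ge\frac{\rho Q}{2\sqrt b}.$$
Since $e^{-\widetilde m_{ic}}\ge p_{ic}e^{\Delta_{ic}}$, Jensen's inequality with weights $p_{ic}/Q$ gives
$$\widetilde E:=\sum_{i\in\mathcal B}\widetilde E_i\ge Qe^{\rho/(2\sqrt b)}.$$
Consequently, for every $j\in\mathcal B$,
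$$\sum_{i\in\mathcal B}\widetilde a_i\ge\frac{\widetilde E}{1+\widetilde E}\ge\frac12\min\big\{1,\ a_je^{\rho/(2\sqrt b)}\big\}.\tag{19}$$

The number of batches containing a given example is binomial, with mean $RJb/n\ge\tau R/n$. By Eq. 9, a Chernoff bound and a union bound, with high probability every example is used at least $RJb/(2n)$ times.

Suppose example $j$ ends with $s_j\le2+\rho/(2\sqrt b)-\chi$. This bound then holds at all times. By Eqs. 16 and 19, every step using $j$ contributes at least $\eta e^{-5}/(2Kb)$ to the final value of $\sum_iA_i$. Hence
$$\frac{e^{-5}\tau R}{4Kn}\le\sum_iA_i\le N\bar s=O\big(n(\rho+\log N)\big),$$
which contradicts Eq. 9.

Every final level and margin is therefore at least $2+\rho/(2\sqrt b)-2\chi$. Since $\chi=o(1+\rho/N)$, this is at least $1+\rho/(3\sqrt b)\ge1+\rho/N$. □

### B.4 Proof of Theorem 4(1)

By Theorem 2, two of the $k+1$ classes satisfy $|M_y-M_c|\le D$. Name them so that $n_y\le n_c$. Choose a client holding an example of class $c$ with margin $M_c$, and let $s$ be the smallest final level of class $c$ on that client.

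Lemma 9 with $\mathcal Y=\{c\}$ and $M=s$ gives $M_c\le s+D_0+\chi$. Because the run fits, $s\ge(1+\rho/N)/2$, and so $D=O(s\log N)$. It follows that every example of class $y$ has
$$A_i\le M_y+\chi\le s+2D=O(s\log N).$$
The chosen client has $n_c$ examples of class $c$ with $A_i\ge s/2$. Lemma 8 gives $Z_{yc}\le O(\lambda n_y\log N/\sqrt{n_c})+o(1)$, which proves Eq. 10.

For the stated histogram, $n_y=n_Cz^{2^j-1}$ and $n_c\ge n_Cz^{2^{j+1}-1}$ for some $j$. Thus $\lambda^2n_y^2/n_c\le S/z=o(1/\log^2N)$. □

### B.5 Proof of Theorem 5(2)

`FalOTS` is a rank-two rule with $\phi(y)=(1,w(y))$. Since $n_1\ne n_2$, the vectors $\phi(1)$ and $\phi(2)$ span $\mathbb R^2$. By the proof of Proposition 3, with high probability all final levels are at least $1+\rho/(3\sqrt b)$. Put $b_0=c_0(n/n_2)\log N$, where $c_0$ is a sufficiently large constant.

**Small batches ($b<b_0$).** All levels are at most $\bar s$, so any two final values of $A_i$ have ratio $O(\sqrt b+\log N)$. Since $n_1\ge n/C$, Lemma 8 gives
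$$Z_{y1}\le O\Big(\frac{(\sqrt{b_0}+\log N)\lambda n_y}{\sqrt{n_1}}\Big)+o(1)\le O\Big(\frac{\lambda n_y\log N}{\sqrt{n_2}}\Big)+o(1).$$

**Large batches ($b\ge b_0$).** Fix a client, a round and $c\in\{1,2\}$. Consider the client's $\lceil n_c/2\rceil$ examples of class $c$ with the lowest levels at the start of the round. Conditional on the past, a batch misses this set with probability at most $e^{-bn_2/(2n)}\le N^{-c_0/2}$. There are $2KRJ\le N^{O(1)}$ such events, so with high probability none occurs.

For each client and each $c\in\{1,2\}$, take the $\lceil n_c/2\rceil$-th smallest final level of that class. Let $M\ge1$ be the largest of these $2K$ numbers. Order statistics of the levels never decrease. Hence every batch contains examples of classes 1 and 2 with current level at most $M$. Lemma 9 gives $s_i\le M+D_0$ for all $i$.

For the client and class $c$ attaining $M$, at least $n_2/2$ examples have $A_i\ge M/2$. Also $D_0=O(M\log N)$, because $M\ge1+\rho/N$. Lemma 8 again gives $Z_{yc}\le O(\lambda n_y\log N/\sqrt{n_2})+o(1)$. This proves Eq. 11 in both cases. □

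## C Proofs of the Upper Bounds

### C.1 Proof of Proposition 1

Since $\rho\le N$, we may assume $\chi\le1/4$. Fix a client. For two of its examples, write $i\preceq i'$ if they lie in the same group. For Eq. 5, also write $i\preceq i'$ if $i$ lies in an earlier group than $i'$.

Put $L=12+\log C$. We prove by induction that every round starts with
$$|\alpha_{ic}-\alpha_{ic'}|\le3,\qquad A_i\le A_{i'}+L+1\quad\text{whenever }i\preceq i'.\tag{20}$$
Both statements hold at initialization. Assume they hold at the start of a round. The constants and $o(1)$ terms below are uniform over rounds.

**Step 1: loss ratios.** Let $\kappa=C/(C-1)\in(1,2]$. Eq. 20 gives $|\alpha_{ic}-A_i/(C-1)|\le3$. By Eq. 16, throughout the round,
$$\kappa A_i-4\le m_{ic}\le\kappa A_i+6,\qquad e^{-\kappa A_i-7}\le a_i\le Ce^{4-\kappa A_i}.\tag{21}$$
Thus $a_{i'}=O(a_i)$ whenever $i\preceq i'$. Let $G_j$ be the sum of the client's gradients in group $j$. By Eq. 14, $\|G_j\|\asymp\sqrt{N_j}\,a_i$ for each example $i$ in that group.

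**Step 2: the perturbation.** We claim that
$$\epsilon=\sum_jP_jG_j,\qquad\frac{c_1\rho}{\sqrt{N_j}}\le P_ja_i\le\frac{c_2\rho}{\sqrt{N_j}}\quad\text{for }i\text{ in group }j,\tag{22}$$
with positive constants $c_1,c_2$.

For Eq. 6, Eq. 14 gives $\|g_w\|\asymp1$, and Step 1 gives $w_\theta(y_i)a_i\asymp n_{y_i}^{-1/2}$. The claim follows.

For Eq. 5, put $\widehat G_j=G_j/\|G_j\|$. By Eq. 13, these vectors have Gram matrix $I+o(1)$. For $l>j$, Step 1 gives
$$\|G_l\|/\|G_j\|=O\big(\sqrt{N_l/N_j}\big)=o(1).$$
Hence $g^{(j)}/\|G_j\|=\widehat G_j+o(1)$ in norm. By induction on $j$, the projections that Gram–Schmidt subtracts from this vector are $o(1)$, so $u_j=\widehat G_j+o(1)$. All these vectors lie in the span of the $\widehat G_j$. Therefore $\epsilon=\rho\sum_j(1+o(1))\widehat G_j$, which proves Eq. 22.

**Step 3: the first invariant.** Suppose $\alpha_{ic}\ge\alpha_{ic'}+2$. The corresponding local coefficients differ by at least $1$ throughout the round. Eq. 15 gives $m_{ic}-m_{ic'}\ge1-2\chi>0$, so $p_{ic}\le p_{ic'}$. Since $P_j>0$, Eq. 17 gives
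$$\widetilde m_{ic}-\widetilde m_{ic'}\ge1-4\chi\ge0.$$
Thus $\widetilde p_{ic}\le\widetilde p_{ic'}$ at every step, and $\alpha_{ic}-\alpha_{ic'}$ does not increase. A difference below $2$ increases by at most $1$. The first invariant is preserved.

**Step 4: the second invariant.** Suppose $i\preceq i'$ and $A_i\ge A_{i'}+L$. Let $j$ and $j'$ be their groups. By Eq. 21, $m_{ic}\ge m_{i'c'}+2$ for all $c,c'$. We also have
$$2P_ja_i\le P_{j'}a_{i'}.$$
For $j=j'$, this follows from $a_i/a_{i'}\le Ce^{11-L}<1/2$. For $j<j'$, it follows from Eq. 22 and $N_{j'}/N_j\to0$.

Eq. 17 now gives $\widetilde m_{ic}\ge\widetilde m_{i'c'}+2-2\chi$ for all $c,c'$. Hence $\widetilde a_i\le\widetilde a_{i'}$ at every step, and $A_i-A_{i'}$ does not increase. A difference below $L$ increases by at most $1$. This completes the induction.

**Step 5: final margins.** Let $i$ lie in group $j$, and put $\rho_j=\rho/\sqrt{N_j}\ge\log N$. Eqs. 16, 17, 21 and 22 give
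$$s_i-1-2c_2\rho_j\le\widetilde m_{ic}\le2A_i+7-c_1\rho_j.$$
By the left inequality, Lemma 6 applies with $U=1+2c_2\rho_j+\log(CR)$. Thus $A_i=O(\rho_j)$.

By the right inequality, $\widetilde a_i\ge1/2$ in every round with $2A_i+7\le c_1\rho_j$. Such a round adds at least $\tau/(2Kn)$ to $A_i$. Since $\tau R\ge n\rho$, the final value satisfies
$$A_i\ge\min\Big\{\frac{c_1\rho_j-7}2,\ \frac\rho{2K}\Big\}=\Omega(\rho_j).$$
Lemma 7 gives $m_i\asymp\rho_j\to\infty$. As $1+\rho/N\le2$, the run fits.

**Step 6: test error.** These bounds hold on every client, so $\sum_iA_i^2=O(\rho^2)$. For $y\in\mathcal G_j$ and every $c\ne y$, Lemma 8 gives
$$Z_{yc}\ge\Omega\big(\lambda n_y/\sqrt{N_j}\big)-o(1).$$
The error claim follows. □

### C.2 Proof of Theorem 4(2)

Let $t\ge\Gamma$ be the largest value of $t_y$ in group $j$. Every later class has $t_y<\sqrt t$, so $N_{j+1}/N_j\le C/\sqrt\Gamma\to0$. For $y\in\mathcal G_j$, we have $t_y^2\ge t$ and $N_j\le Ctn_C/\Gamma$. Therefore
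$$\frac{\lambda^2n_y^2}{N_j}\ge\frac S{C\Gamma}\cdot\frac{t_y^2}t\ge\frac S{C\Gamma}\to\infty.$$
Proposition 1 applies. □

### C.3 Proof of Theorem 5(1)

Let $\mathcal G_1$ contain the large classes and $\mathcal G_2$ the small ones. With the indicator weights of Sec. 3.2, the reweighted gradient of `FalOTS` equals
$$w(1)g^{(1)}+\big(w(C)-w(1)\big)g^{(2)}.$$
Since $w(C)>w(1)$, its normalized orthogonal residual is $u_2$. Thus `FalOTS` coincides with Eq. 5 for this partition. We have $N_2/N_1\le C/\gamma\to0$, and $\lambda^2n_y^2/N_j\ge S/C\to\infty$ for $y\in\mathcal G_j$. Proposition 1 applies. □

## D Limitations and Discussion

**Model.** The results concern linear classifiers without intercept, fixed numbers of classes and clients, identical client histograms, and exact arithmetic. They exclude momentum, weight decay and selection bias within a class. We have not optimized the condition $d\ge N^5$. We report no experiments, and the theorems make no prediction about the neural-network accuracies reported for `FalOTS`.

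**Scope of the bounds.** Theorem 4 needs full local batches, and its two thresholds differ by a factor $\log^2N$. Theorem 5(2) covers all batch sizes, but only for `FalOTS`. Both lower bounds concern training rules that fit the data in polynomially many steps. They do not apply to methods that discard examples, stop before fitting, change the loss, or rescale the classifier after training.
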